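\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{goal}[theorem]{Goal}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poisson}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{A short proof for online bipartite matching with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online bipartite matching under random order arrivals, where the algorithm is given an untrusted forecast of the online vertices.
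\citet{choo} showed that the competitive ratio can interpolate between $1$ and that of any advice-free algorithm, according to the quality of the forecast.
Their proof rests on a sublinear-sample estimator of $L_1$ distance, which is built from best polynomial approximations and imported as a black box.
We give a short proof of their theorem that includes the estimator.
The idea is to turn the first few arrivals into Gaussian observations, for which one explicit cosine integral removes enough of the bias.
The proof needs asymptotically fewer test arrivals and does not assume that the graph has a perfect matching.
\end{abstract}

\section{Introduction}

Online bipartite matching is the basic model for allocating a known supply to a demand that is revealed over time, as when page views are assigned to advertisers.
In the formulation of \citet{kvv}, a bipartite graph has $n$ offline and $n$ online vertices.
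The online vertices appear one by one with their edges, and each must be matched or discarded at once.
An algorithm is \emph{$\beta$-competitive} if its expected number of matches is always at least $\beta n^*$, where $n^*$ is the size of a maximum matching.

Demand can often be forecast.
One would like an algorithm that is optimal when such advice is correct (\emph{$1$-consistent}) and competes with advice-free methods when it is wrong (\emph{$\beta$-robust}).
Under random order arrivals, the \textsc{TestAndMatch} algorithm of \citet{choo} does this by following the advice for a short while, estimating its $L_1$ error, and then deciding whether to continue.
Their main result (Theorem~4.1 there) bounds the competitive ratio after either decision.

The difficulty lies in the estimate.
The advice may mention $n$ different types of vertex, yet the test can afford only $o(n)$ arrivals, so it may never see most types.
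The empirical $L_1$ distance is then close to $2$ even for perfect advice.
Both \citet{choo} and the subsequent work of \citet{bem} delegate this step to the minimax estimator of \citet{jhw}, whose construction and analysis are far longer than the matching argument.

\begin{goal}
\label{goal}
Can the guarantee of \textsc{TestAndMatch}, including the sublinear-sample estimate, be derived briefly from textbook facts?
\end{goal}

We achieve Goal~\ref{goal} in two steps.

\paragraph{1. An explicit estimator with a one-page analysis}\hspace{0pt}\\
Giving Poisson weights to the first arrivals produces independent Poisson counts of the types.
A classical identity turns a $\Poi(\lambda)$ count into an \emph{exact} sample of $|\sqrt{2\lambda}+Z|$, where $Z$ is a standard Gaussian.
The noise is now the same for rare and common types, so one formula handles them all.
Its bias is bounded by the tail of $\int \omega^{-2}\,d\omega$, and it concentrates because it is Lipschitz.

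\paragraph{2. A direct matching analysis for every $n^*$}\hspace{0pt}\\
The theorem of \citet{choo} is stated for all $n^*\le n$, but \citet{bem} point out that its proof assumes $n^*=n$.
We prove it for all $n^*$.
The extra observation is that an accurate test always rejects when $n^*$ is small, so conditioning on rejection costs little.

\section{Preliminaries and related work}

Let $\cG^*=(U\cup V,E)$ be the input, with offline side $U$, online side $V$ and $|U|=|V|=n$.
The vertices of $V$ arrive in uniformly random order.
The \emph{type} of an online vertex is its set of neighbors.
We write $x_+=\max\{x,0\}$ and $L_1(p,q)=\sum_t|p(t)-q(t)|$, and logarithms are natural.
For distributions $p$ and $q$,
\begin{equation}
\label{eq:onesided}
L_1(p,q)=2\sum_{t\,:\,q(t)>0}\bigl(q(t)-p(t)\bigr)_+ .
\end{equation}

\subsection{Matching with and without advice}

Fix a constant $\beta\in(0,1)$ and an advice-free algorithm \textsc{Baseline} that is $\beta$-competitive under random order arrivals.\footnote{We will run it on a graph that may have fewer online than offline vertices. If it requires equal sides, insert isolated online vertices at uniformly random positions.}
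For example, \textsc{Ranking} \citep{kvv} allows $\beta=0.696$ \citep{my}.

The algorithm \textsc{TestAndMatch}, its threshold, and the counting arguments for following and abandoning the advice are due to \citet{choo}. We change only how the estimate is computed.
\citet{bem} modify the threshold and obtain $(1-o(1))$-consistency and $(\beta-o(1))$-robustness for arbitrary $n^*$, provided the predicted matching has size $\Omega(n)$.
Like them, we count the optimal edges lost during the test. They prove a concentration bound for this count, whereas we need only its mean.
We do not treat their modified threshold.

\subsection{Distance estimation}

The order $r/\log r$ for the sample complexity of estimating $L_1$ distance on $r$ symbols goes back to \citet{vv}, and \citet{jhw} determined the minimax rates.
The latter split the sample, use one half to decide whether $p(t)$ is near $q(t)$, and if so use the other half to estimate a best polynomial approximation of $|p(t)-q(t)|$. The interval of approximation takes different forms for small and large $q(t)$.
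\citet{ho} treat all Lipschitz additive properties by sample splitting and piecewise polynomial approximation, and obtain high confidence without taking medians.
We claim no new estimation rate, only a shorter route to it; see Table~\ref{tab:compare}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Step & Proof through \citet{jhw} & This proof\\
\midrule
Independent counts & simulate IID draws, then Poissonize & Poisson weights\\
Locating each $p(t)$ & split the sample, classify regimes & not needed\\
Bias & best polynomial approximation & one cosine integral\\
Fluctuations & variance bounds, median of repetitions & one Lipschitz bound\\
\bottomrule
\end{tabular}
\caption{Ingredients used to estimate the quality of the advice.}
\label{tab:compare}
\end{table}

Our two main ingredients are old.
The first is the representation of a noncentral chi-square law as a Poisson mixture of central ones \citep[Chapter~29]{jkb}. It is an exact counterpart of the square-root transformation used to compare Poisson and Gaussian experiments \citep{bclz}.
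The second is to estimate a nonsmooth function of a Gaussian mean by truncating its Fourier expansion and estimating each cosine without bias. \citet{lns} did this for $L_1$ norms, and the same principle underlies deconvolution kernels \citep{sc}.
We are not aware of earlier work combining the two to estimate distances between discrete distributions.

\subsection{Standard tools}

Throughout, $Z$ and $Z_t$ denote independent standard Gaussians, and $\chi^2_d$ is the law of the sum of $d$ squares of such variables.
For $x,\omega\in\R$ and $u\ge0$, we have the Gaussian integrals
\begin{equation}
\label{eq:gauss}
\E\cos(\omega(x+Z))=e^{-\omega^2/2}\cos(\omega x),
\qquad
\E\, e^{-u(x+Z)^2}=(1+2u)^{-1/2}\,e^{-ux^2/(1+2u)} .
\end{equation}
We use Fourier inversion in the following form. If $f$ is even, continuous and integrable, and $\phi(\omega)=\frac2\pi\int_0^\infty f(x)\cos(\omega x)\,dx$ is integrable, then $f(x)=\int_0^\infty\phi(\omega)\cos(\omega x)\,d\omega$ for all $x$.
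We also use Gaussian concentration.

\begin{lemma}[{\citealp[Theorem~5.6]{blm}}]
\label{lem:conc}
If $F:\R^d\to\R$ is $\Lambda$-Lipschitz in the Euclidean norm and $z>0$, then $F(Z_1,\dots,Z_d)$ differs from its mean by more than $z$ with probability at most $2e^{-z^2/(2\Lambda^2)}$.
\end{lemma}

\section{Imperfect advice under random order arrivals}

\paragraph{The advice.}
Let $c^*(t)$ be the number of online vertices of type $t$.
The advice is a vector $\hat c$ of nonnegative integer counts summing to $n$, with support $\hat T$ of size $\hat r\le n$.
It describes a graph, in which we fix a maximum matching $\hat M$ of size $\hat n$.
Put $p^*=c^*/n$ and $q=\hat c/n$.
The rule \textsc{Mimic} gives an arrival of type $t$ a free offline vertex whose partner in $\hat M$ has type $t$, and discards the arrival if there is none.

\paragraph{The algorithm.}
Given an accuracy $\eps\in(0,1]$ and a failure probability $\delta\in(0,1/2]$,\footnote{These ranges lose nothing. For $\delta>1/2$, use $\delta=1/2$. For $\eps>1$, the constant estimate $\hat L_1=1$ is always accurate, and the proof applies with $\ell=k=0$.} set
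\begin{equation}
\label{eq:params}
s=\left\lceil\frac{144}{\eps^2}\left(\frac{\hat r}{\log(\hat r+1)}+\sqrt{\hat r+1}\,\log\frac4\delta\right)\right\rceil,
\qquad \ell=\min\{2s,n\},
\qquad k=\frac{4s}{\beta}.
\end{equation}
Algorithm~\ref{alg:main} computes an estimate $\hat L_1$ from the first $\ell\le k$ arrivals.
We say that the test \emph{succeeds} if $|\hat L_1-L_1(p^*,q)|\le\eps$.

\begin{algorithm}[h]
\caption{\textsc{TestAndMatch} \citep{choo}, with a new estimator}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Advice $\hat c$, parameters $\eps$ and $\delta$, and \textsc{Baseline}
\STATE If $\hat n\le\beta n$, hand the whole input to \textsc{Baseline} and stop
\STATE Serve the first $\ell$ arrivals by \textsc{Mimic}, and compute $\hat L_1$ from them by \textsc{Estimate} (Algorithm~\ref{alg:est})
\STATE If $\hat L_1\le\tau:=2(\hat n/n-\beta)-\eps$, continue with \textsc{Mimic}
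\STATE Otherwise, hand the remaining arrivals and the free offline vertices to \textsc{Baseline}
\end{algorithmic}
\end{algorithm}

When $\hat n\le\beta n$ the algorithm is $\beta$-competitive by definition. The main theorem covers all other advice.

\begin{theorem}
\label{thm:main}
Fix any graph $\cG^*$ and any advice with $\hat n>\beta n$, and let $m$ be the number of matches made by \textsc{TestAndMatch}.
The test succeeds with probability at least $1-\delta$. Moreover:
\begin{enumerate}
\item[(i)] If it succeeds and $\hat L_1\le\tau$, then $\displaystyle \frac m{n^*}\ge\frac mn\ge\frac{\hat n}n-\frac{L_1(p^*,q)}2\ge\beta$.
\item[(ii)] Conditioned on the event that it succeeds and $\hat L_1>\tau$, the expectation of $m$ is at least $\beta\,(1-k/n)\,n^*$, whenever this event has positive probability.
\end{enumerate}
\end{theorem}

These are the guarantees of Theorem~4.1 of \citet{choo}. The ratio in (ii) is an expectation because the guarantee of \textsc{Baseline} is one.
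Their value of $k$ has order
\[
\frac{(\hat r+1)\log(1/\delta)}{\eps^2\log(\hat r+1)}\cdot\sqrt{\log(\hat r+1)},
\]
and they require $\delta>1/\mathrm{poly}(\hat r)$.
Our $k$ is at most a constant times the first factor, and $\delta$ may be arbitrarily small.

\paragraph{Remark about consistency and robustness.}
Take $\eps$ constant and $\delta=1/n$, so that $k=\cO(n/\log n)$.
For any advice, $\E[m]\ge(1-\delta)\beta(1-k/n)n^*=(\beta-o(1))n^*$.
If the advice is perfect and $\eps\le\hat n/n-\beta$, then success gives $\hat L_1\le\eps\le\tau$, so the algorithm finds a maximum matching with probability at least $1-1/n$.

\subsection{Following the advice}

\begin{lemma}
\label{lem:mimic}
Run on all arrivals, \textsc{Mimic} makes at least $\hat n-\frac n2L_1(p^*,q)$ matches.
\end{lemma}
\begin{proof}
Let $b(t)\le\hat c(t)$ be the number of vertices of type $t$ covered by $\hat M$.
\textsc{Mimic} uses all of their partners except for $(b(t)-c^*(t))_+\le(\hat c(t)-c^*(t))_+$ of them.
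Sum over $t$ and apply \eqref{eq:onesided}.
\end{proof}

\subsection{Estimating advice quality via Gaussian observations}

For $t\in\hat T$, put $a_t=\sqrt{2s\,q(t)}$, which is known, and $x_t=\sqrt{2s\,p^*(t)}$, which is not.
By \eqref{eq:onesided},
\begin{equation}
\label{eq:target}
L_1(p^*,q)=\frac1s\sum_{t\in\hat T}f_{a_t}(x_t),
\qquad\text{where } f_a(x)=(a^2-x^2)_+ .
\end{equation}
We will observe each $x_t$ with Gaussian noise, up to sign.
By \eqref{eq:gauss}, this noise damps frequency $\omega$ by the factor $e^{-\omega^2/2}$.
We undo the damping up to frequency $W=\sqrt{\frac12\log(\hat r+1)}$ by replacing $f_a$ with
\begin{equation}
\label{eq:g}
g_a(y)=f_a(y)+\int_0^W\bigl(e^{\omega^2/2}-1\bigr)\phi_a(\omega)\cos(\omega y)\,d\omega,
\end{equation}
where $\phi_a$ is the cosine transform of $f_a$. Integration by parts gives
\begin{equation}
\label{eq:phi}
\phi_a(\omega)=\frac2\pi\int_0^a(a^2-x^2)\cos(\omega x)\,dx
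=\frac4{\pi\omega^2}\left(\frac{\sin(a\omega)}{\omega}-a\cos(a\omega)\right).
\end{equation}

\begin{algorithm}[h]
\caption{\textsc{Estimate}}
\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE The types of the first $\ell$ arrivals
\STATE Draw $n$ independent $\Poi(s/n)$ weights, sort them as $w_1\ge\dots\ge w_n$, and give $w_i$ to the $i$-th arrival
\STATE For each $t\in\hat T$, let $N_t$ be the total weight of type $t$ among the first $\ell$ arrivals
\STATE Independently for each $t\in\hat T$, draw $Y_t\ge0$ with $Y_t^2\sim\chi^2_{2N_t+1}$
\STATE \textbf{return} $\hat L_1=\frac1s\sum_{t\in\hat T}g_{a_t}(Y_t)$
\end{algorithmic}
\end{algorithm}

The weights play the role of multiplicities in an IID sample from $p^*$ of size $\Poi(s)$.
Since $w_i$ is very likely to be zero for all $i>\ell$, we first analyze the \emph{untruncated} version of \textsc{Estimate}, in which line~2 counts all $n$ arrivals.

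\begin{lemma}
\label{lem:gaussian}
In the untruncated version, $(Y_t)_{t\in\hat T}$ has the same law as $(|x_t+Z_t|)_{t\in\hat T}$.
\end{lemma}
\begin{proof}
Sorting an IID sequence and then permuting it uniformly at random restores its law.
As the arrival order is uniform, the vertices of $V$ therefore receive independent $\Poi(s/n)$ weights.
Hence the $N_t$ are independent Poisson variables with means $s\,p^*(t)=x_t^2/2$, and the $Y_t$ are independent too.
For $u\ge0$, the Poisson generating function and \eqref{eq:gauss} give
\[
\E\,e^{-uY_t^2}=\E\,(1+2u)^{-N_t-1/2}
=(1+2u)^{-1/2}\exp\left(\frac{x_t^2}2\Bigl(\frac1{1+2u}-1\Bigr)\right)
=\E\,e^{-u(x_t+Z)^2}.
\]
The Laplace transform determines the law.
\end{proof}

\begin{lemma}
\label{lem:g}
For $a>0$, the function $g_a$ is even and $2ae^{W^2/2}$-Lipschitz, and $|\E\,g_a(x+Z)-f_a(x)|\le3a/W$ for every $x\in\R$.
\end{lemma}
\begin{proof}
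Evenness is clear.
By \eqref{eq:phi}, $\phi_a$ is bounded and $|\phi_a(\omega)|\le3a/\omega^2$.
It is thus integrable, and $f_a(x)=\int_0^\infty\phi_a(\omega)\cos(\omega x)\,d\omega$.
Substitute this into \eqref{eq:g} and take expectations using \eqref{eq:gauss}. The frequencies below $W$ are recovered exactly, leaving
\[
|f_a(x)-\E\,g_a(x+Z)|
=\left|\int_W^\infty\bigl(1-e^{-\omega^2/2}\bigr)\phi_a(\omega)\cos(\omega x)\,d\omega\right|
\le\int_W^\infty\frac{3a}{\omega^2}\,d\omega=\frac{3a}W .
\]
Next, $f_a$ is $2a$-Lipschitz and $y\mapsto\cos(\omega y)$ is $\omega$-Lipschitz.
Since $e^v-1\le ve^v$, the Lipschitz constant of $g_a$ is at most
\[
2a+\int_0^W\frac{\omega^2}2e^{\omega^2/2}\cdot\frac{3a}{\omega^2}\cdot\omega\,d\omega
=2a+\frac{3a}2\bigl(e^{W^2/2}-1\bigr)\le2ae^{W^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:est}
With probability at least $1-\delta$, the output of \textsc{Estimate} satisfies $|\hat L_1-L_1(p^*,q)|\le\eps$.
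\end{lemma}
\begin{proof}
Truncation changes the counts only if the total weight $S\sim\Poi(s)$ exceeds $2s$.
By Markov's inequality, this has probability at most $\E[2^S]/4^s=(e/4)^s\le\delta/2$.
It remains to show that the untruncated version fails with probability at most $\delta/2$.

By Lemma~\ref{lem:gaussian} and evenness, its output has the law of $F=\frac1s\sum_{t}g_{a_t}(x_t+Z_t)$.
We have $\sum_ta_t^2=2s$, so $\sum_ta_t\le\sqrt{2s\hat r}$.
By \eqref{eq:target}, Lemma~\ref{lem:g} and the choice of $s$,
\[
|\E F-L_1(p^*,q)|\le\frac{3\sqrt{2s\hat r}}{sW}=6\sqrt{\frac{\hat r}{s\log(\hat r+1)}}\le\frac\eps2 .
\]
By Lemma~\ref{lem:g} and Cauchy--Schwarz, $F$ is a $\Lambda$-Lipschitz function of $(Z_t)_{t\in\hat T}$, where $\Lambda^2=4e^{W^2}\sum_ta_t^2/s^2=8\sqrt{\hat r+1}/s$.
Lemma~\ref{lem:conc} now gives
\[
\Pr\left[|F-\E F|>\frac\eps2\right]\le2\exp\left(-\frac{\eps^2s}{64\sqrt{\hat r+1}}\right)\le\frac\delta2 .\qedhere
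\]
\end{proof}

\subsection{Completing the analysis of \textsc{TestAndMatch}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The success probability is given by Lemma~\ref{lem:est}.
If the test succeeds and $\hat L_1\le\tau$, then $L_1(p^*,q)\le2(\hat n/n-\beta)$ and \textsc{Mimic} runs throughout. So (i) follows from Lemma~\ref{lem:mimic}.

For (ii), let $R$ be the event that the test succeeds and $\hat L_1>\tau$.
Fix a maximum matching $M^*$ of $\cG^*$, and let $X$ be the number of the first $\ell$ arrivals that it covers. Then $X\le\ell$ and $\E X=\ell n^*/n$.

Condition on the first $\ell$ arrivals and on the random choices made up to the test.
These determine $X$, whether $R$ holds, and the number $j$ of matches so far, while the remaining arrivals are still in uniformly random order.
At least $n^*-X-j$ edges of $M^*$ join a remaining arrival to a free offline vertex.
If $R$ holds, the conditional expectation of $m$ is therefore at least $j+\beta(n^*-X-j)\ge\beta(n^*-X)$.
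It suffices to prove that $\E[X\mid R]\le kn^*/n$. Recall that $k\ge2\ell/\beta$.

\textbf{Case 1}: $n^*\ge\beta n$.
Here $X\le\ell\le\ell n^*/(\beta n)\le kn^*/n$ always.

\textbf{Case 2}: $n^*<\beta n$.
The conclusion $m\ge\beta n$ of (i) is impossible, so $R$ holds whenever the test succeeds.
Thus $\Pr[R]\ge1/2$, and $\E[X\mid R]\le2\,\E X=2\ell n^*/n\le kn^*/n$.
\end{proof}

This last proof uses only that $\hat L_1$ is computed from the first $\ell$ arrivals and independent randomness, and is $\eps$-accurate with probability $1-\delta$.
It therefore applies, with $k=2\ell/\beta$, to any such estimator, including the one chosen by \citet{choo}.

\section{Discussion and open questions}

We proved the guarantee of \textsc{TestAndMatch} from Fourier inversion, Gaussian concentration and elementary probability, as Goal~\ref{goal} asked. Two questions remain.

\begin{enumerate}
\item \textbf{Practical sample sizes.}\\
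\textsc{Estimate} needs one chi-square draw and one explicit one-dimensional integral per predicted type.
However, we have not optimized the constants in \eqref{eq:params}, and when $\hat r$ is close to $n$ the test is short only for extremely large $n$.
Does the correction in \eqref{eq:g} help at moderate sizes?

\item \textbf{Other measures of advice quality.}\\
Lemma~\ref{lem:gaussian} uses nothing about matchings, and Lemma~\ref{lem:g} uses only that $f_a$ is even and Lipschitz with a quadratically decaying cosine transform.
Which error measures for other random order problems can be written as sums of such functions?
\end{enumerate}

\end{document}
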